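# Interactive Community Exploration: From Adaptivity Gap to Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An explorer spends $K$ visits on $m$ disjoint communities and wants to meet as many distinct members as possible. She must learn about the communities during the same run. Chen, Huang, Chen and Lui left this *interactive* problem open, and the best regret bound available for it is $O(\sqrt{mK\log K})$. We prove that for uniform communities of unknown sizes the minimax regret is $\Theta(m)$, with no dependence on the budget or the sizes. We then treat arbitrary meeting probabilities. To each distribution we attach a number $\kappa$, computed from the expected numbers of members met once and twice. For every class of distributions, enlarged by factor-two perturbations, the minimax regret is $\Theta(m\kappa)$ up to an additive $m$. A greedy Good–Turing rule attains this rate. We also show that, when the distributions are known, adaptivity is worth at most one member per community.

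## 1 Introduction

Imagine a reporter who arrives in an unfamiliar town with time for $K$ interviews. For each interview she picks one of $m$ neighborhoods and stops a random resident. A resident she has already met adds nothing to her story. A colleague who holds the census knows at every moment where a new face is most likely. How many more residents does the colleague meet?

The same question faces an advertiser who promotes one product on several websites, or an ecologist who divides one field season among several habitats. There is a single budget, and every visit spent on learning also depletes the community being learned.

Chen et al. [8] introduced *community exploration* to model such tasks. They solved the offline problem for uniform communities and analyzed a repeated version in which rewards reset after every round. They named the single-run version *interactive community exploration* and left it open. They also asked about non-uniform meeting probabilities and about the gap between adaptive and non-adaptive solutions. This paper answers all three questions.

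First, we consider the offline setting. For arbitrary meeting probabilities, the best adaptive policy gains at most $m$ members over the best fixed allocation.

Second, we consider the interactive setting. For uniform communities, the census is worth only $\Theta(m)$ members, however large the communities and the budget are. Uniformity is not essential. The regret is governed by a parameter $\kappa$ that compares the noise in the observed discovery rate with the speed at which this rate declines. We prove an $O(m\kappa)$ upper bound, and a lower bound that matches it, up to an additive $m$, around *every* distribution. For example, the regret is bounded near Zipf laws with a fixed exponent $s\in[0,2]\setminus\{1\}$. It is $\Theta(m\log d)$ near the Zipf law with $s=1$ on $d$ members.

Our contributions are thus: (a) a regret bound of optimal order for the interactive problem of [8]; (b) a characterization of the minimax regret around every class of distributions; and (c) an additive adaptivity gap that is tight up to a constant factor.

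## 2 Problem Definition

There are $m\ge2$ disjoint finite communities $C_1,\dots,C_m$ and a budget $K>m$. Community $i$ has a *law* $P_i$ on $C_i\cup\{\bot\}$, where $\bot$ means that nobody of interest is met. Its $k$-th visit returns $X_{i,k}\sim P_i$, and all these variables are independent. We call $(X_{i,k})_{k\ge1}$ the *table* of community $i$. Uniform laws on $C_i$ give the model of [8]. General laws give the optimal discovery model of Bubeck et al. [6] with non-intersecting finite supports.

A policy makes $K$ visits, choosing each from past observations and its own random coins. Its reward is the number of distinct members met. Let $\mathrm{OPT}$ be the largest expected reward of a policy that knows the laws. The regret $\mathrm{Reg}$ of a policy is $\mathrm{OPT}$ minus its expected reward. For a nonempty class $\mathcal P$ of laws, define
$$\mathrm{Reg}^*_m(\mathcal P)=\sup_{K>m}\ \inf_{\text{policies}}\ \sup_{P_1,\dots,P_m\in\mathcal P}\mathrm{Reg},$$
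where each community uses its own copy of the members. The *neighborhood* $N(P)$ consists of the laws $Q$ with $P(x)/2\le Q(x)\le 2P(x)$ for every outcome $x$. We set $N(\mathcal P)=\bigcup_{P\in\mathcal P}N(P)$.

We drop the subscript $i$ when one community is under discussion. Let $p_v$ be the probability of member $v$, and put
$$M_k=\sum_v p_v\mathbf 1\{v\notin\{X_1,\dots,X_{k-1}\}\},\qquad \mu_k=\mathbb E M_k=\sum_vp_v(1-p_v)^{k-1}.$$
Thus $M_k$ is the conditional probability that visit $k$ meets a new member. Both sequences are nonincreasing, and $\mu_k$ is convex in $k$.

Let $\tau_i$ be the final number of visits to community $i$. The event $\{\tau_i\ge k\}$ is decided without seeing $X_{i,k}$, so
$$\mathbb E[\text{reward}]=\mathbb E\sum_i\sum_{k\le\tau_i}M_{i,k}.\tag{1}$$

The symbol $\lesssim$ hides an absolute constant. The letter $c$ denotes a positive absolute constant that may change from line to line.

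## 3 Offline Optimization for General Communities

### 3.1 Non-adaptive Exploration

By (1), the value $\mathrm{NA}$ of the best fixed allocation is the sum of the $K$ largest numbers $\mu_{i,k}$. Equivalently,
$$\mathrm{NA}=\min_{\theta\ge0}\Big\{K\theta+\sum_{i}\sum_{k\ge1}(\mu_{i,k}-\theta)^+\Big\}.\tag{2}$$

### 3.2 Adaptive Exploration

Always visiting the community most likely to yield a new member collects the $K$ largest numbers $M_{i,k}$. By (1) this policy is optimal, as was shown in [6, 8]. Its advantage over a fixed allocation is small.

**Theorem 1.** *For all laws and budgets, $\mathrm{NA}\le\mathrm{OPT}\le\mathrm{NA}+m$.*

**Proof sketch.** Charge a price $\theta$ per visit, so that an adaptive explorer leaves a community once $M_k\le\theta$. A coupling shows that her gain from adapting at visit $k$ is at most the probability that this visit is her last. These probabilities sum to at most one. The full proof is in Appendix A.

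The order $m$ is necessary. With uniform communities of size two and $K=3m$, we have $\mathrm{NA}=7m/4$, while $\mathrm{OPT}=m+\mathbb E\min\{m,\mathrm{Bin}(2m,1/2)\}=2m-O(\sqrt m)$.

## 4 Online Learning for Interactive Exploration

Let $A_k$ be the number of members met exactly once in the first $k$ visits to a community. The Good–Turing estimator $A_k/k$ has mean $\mu_k$ [10]. Our algorithm adds a constant $a\ge1$ to its numerator and acts greedily.

> **Algorithm 1: Greedy Good–Turing with parameter $a$**
>
> 1. Define $I_{i,0}=\infty$ and $I_{i,k}=(A_{i,k}+a)/k$ for $k\ge1$. Set $k_i\leftarrow0$ for all $i$.
> 2. Until the budget runs out, visit the community with the largest index $I_{i,k_i}$ and increase its $k_i$ by one. Break ties by smallest label.

### 4.1 Regret Analysis: Upper Bounds

For a law $P$, define
$$V_k=k\mu_k(1-\mu_k),\qquad W_k=k(k-1)(\mu_{k-1}-\mu_k)=k(k-1)\sum_vp_v^2(1-p_v)^{k-2},$$
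with $W_1=0$. The number $W_k$ is twice the expected number of members met exactly twice.

**Definition 1.** *$\kappa(P)$ is the least $\kappa\ge1$ such that $V_k\le\kappa(\kappa+W_k)$ for all $k$. For a class, $\kappa(\mathcal P)=\sup_{P\in\mathcal P}\kappa(P)$.*

The intuition is as follows. After $k$ visits, the discovery rate is known to within about $\sqrt{V_k}/k$, and it declines by about $W_k/k^2$ per visit. Hence about $k\min\{1,\sqrt{V_k}/W_k\}$ visits may be misplaced. Their total cost is about $\min\{\sqrt{V_k},V_k/W_k\}$, and $\kappa$ measures the largest such cost.

**Theorem 2.** *There is an absolute constant $c_0\ge 1$ such that Algorithm 1 has the following guarantees at every budget $K>m$.*

*(a) If $a\ge c_0\max_i\kappa(P_i)$, then $\mathrm{Reg}\lesssim am$.*

*(b) For arbitrary laws and every $a\ge1$, $\mathrm{Reg}\lesssim am+K/a$.*

Part (a) requires no knowledge of $K$. Part (b) with $a=\sqrt{K/m}$ gives $O(\sqrt{mK})$, which removes the logarithm from the bound of [6].

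**Proof sketch.** We use the lowest index at which a visit was made as the price in (2). This splits the regret among the communities, but the price is random and depends on all of them. Once we fix the other tables, however, one community faces a deterministic nondecreasing price curve. We show that its index crosses this curve close to where its mean does. The main difficulty is a very early departure, whose cost can grow with the community size. Definition 1 forces the log-odds of $\mu_k$ to fall at a rate of about $1/\kappa$ in $\log k$ wherever the noise is large. As a result, leaving too early by a factor $R$ has probability $O(R^{-ca/\kappa})$. The details are in Appendix C.

### 4.2 Regret Analysis: Matching Lower Bounds

**Theorem 3.** *For every class $\mathcal P$ and every $m\ge2$,*
$$m\,\kappa(\mathcal P)\ \lesssim\ m+\mathrm{Reg}^*_m(N(\mathcal P))\ \lesssim\ m\,\kappa(\mathcal P).$$
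*In particular, bounded regret is achievable on $N(\mathcal P)$ if and only if $\kappa(\mathcal P)<\infty$.*

The class may consist of a single law, so the theorem measures the difficulty of each law separately. Some neighborhood is needed, because a known law has zero regret.

**Proposition 1.** *(a) Every uniform law has $\kappa=1$.*

*(b) The Zipf law $p_j\propto j^{-s}$ on $d$ members, with $0\le s\le2$, has $\kappa\lesssim\min\{|s-1|^{-1},\log 2d\}$. For $s=1$ it has $\kappa=\Theta(\log2d)$.*

*(c) Every law with $d\ge1$ members has $\kappa\le(2d)^{1/3}$.*

Part (a) and a direct lower bound settle the question of [8].

**Corollary 1.** *For the class $\mathcal U$ of uniform laws of all sizes, $(m-1)/2\le\mathrm{Reg}_m^*(\mathcal U)\lesssim m$. The upper bound is attained by Algorithm 1 with $a=c_0$.*

**Justification for the parameter.** Theorem 2(a) uses an upper bound on $\kappa$. No single policy has bounded regret on every class with finite $\kappa$.

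**Theorem 4.** *Let $m=2$. Suppose that a policy, possibly depending on $K$, has regret at most $r$ on all uniform instances and budgets. Put $t=\lceil4r+2\rceil$ and fix $s\in(1-1/t,1)$. For all large $K$, the policy has regret $\Omega_{r,s}(K^{1-t(1-s)})$ on an instance with one uniform law and one Zipf law of exponent $s$.*

On the other hand, let $a=a(K)$ tend to infinity arbitrarily slowly. Theorem 2(a) then gives regret $O(m\,a(K))$ on every class with finite $\kappa$, once $K$ is large enough.

**Discussion.** On one fixed finite instance, regret is trivially at most the total population. The content of Theorem 2(a) is uniformity over populations and budgets. This includes the regime where $K$ is comparable to the population, in which the reward is of order $K$ and the regret is still $O(m\kappa)$.

## 5 Related Work

Chen et al. [8] prove regret bounds in the number of rounds for repeated exploration, including constant bounds under full information. Those bounds depend on the budget and on instance gaps. Liu et al. [12] extend the repeated model to random walks on layered networks.

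The closest result is due to Bubeck et al. [6]. Their Good-UCB policy adds a bonus of order $\sqrt{\log (t)/k}$ at time $t$ to the Good–Turing estimator, and has regret $O(\sqrt{mK\log K})$. They observe that depletion tends to repair earlier mistakes, and they study this effect through waiting times and a macroscopic limit. Theorem 3 determines how much the effect is worth in regret. Lagrée et al. [11] adapt Good-UCB to influencer marketing. Rotting bandits [14] allow general declining rewards and have square-root worst-case regret. Raghunathan et al. [13] estimate future discoveries from several populations.

For stochastic submodular maximization, Asadpour and Nazerzadeh [3] prove a multiplicative adaptivity gap of $e/(e-1)$. Theorem 1 is additive. Bounded regret is known in other settings, such as the multisecretary problem with known distribution [1] and sequential point estimation [4].

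Several of our tools come from earlier work. Bonuses proportional to $1/k$ appear for ordinary bandits in [15]. The running minimum of an index plays the role of Weber's prevailing charge [16]. Lemma 2 builds on the treatment of occupancy counts by negative association in [5, 9], and on bounded size-bias couplings [2]. The Cauchy–Schwarz step in Proposition 1(c) follows Chao [7].

## 6 Future Work

We have determined the minimax regret of interactive exploration around every class of laws, taking the worst case over budgets. Our absolute constants are large, and we have not optimized them. It would be useful to find the best $a$ for uniform communities, and to obtain a matching characterization at each fixed budget. Our proofs use disjointness throughout, so they do not cover overlapping communities.

# Supplementary Materials

## A The Adaptivity Gap

**Lemma 1.** *For every law and every $\theta\ge0$,*
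$$\sum_k\mathbb E(M_k-\theta)^+\le1+\sum_k(\mu_k-\theta)^+.$$

*Proof.* Let $E_k=\{M_k>\theta\}$. These events decrease with $k$.

Condition on member $v$ being met for the first time at visit $k$. The first $k-1$ outcomes can then be generated from an unconditioned sample by redrawing each occurrence of $v$ until it differs from $v$. Together with $X_k=v$, they contain every member of the unconditioned sample. So the conditional probability of $E_{k+1}$ is at most $\Pr(E_k)$. Summing over $v$ gives $\Pr(X_k\text{ is new},E_{k+1})\le\mu_k\Pr(E_k)$. Therefore
$$\mathbb E(M_k-\theta)^+=\Pr(X_k\text{ is new},E_k)-\theta\Pr(E_k)\le\Pr(E_k\setminus E_{k+1})+(\mu_k-\theta)\Pr(E_k).$$
Now sum over $k$. ∎

*Proof of Theorem 1.* The first inequality is immediate. By (1), $\mathrm{OPT}\le K\theta+\sum_{i,k}\mathbb E(M_{i,k}-\theta)^+$ for every $\theta\ge0$. Apply Lemma 1 to each community and use (2). ∎

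We also record a standard bound (see [5]). The indicators defining $M_k$ are negatively correlated, since $1-p-q\le(1-p)(1-q)$. Hence
$$\operatorname{Var}M_k\le\sum_vp_v^2(1-p_v)^{k-1}=\mu_k-\mu_{k+1}.\tag{3}$$

## B Basics of the Learning Problem

### B.1 Concentration of the estimator

Put $Z_n=A_n-n\mu_n$. We need a bound that improves when $\mu_n$ is close to either zero or one.

**Lemma 2.** *For $u>0$, each of the events*
$$\{Z_n\ge u\}\qquad\text{and}\qquad\{A_k/k\le\mu_n-u/n\text{ for some }k\in[n/2,n]\}$$
*has probability at most $\exp(-cu\log(1+u/V_n))$. If $V_n=0$, both have probability zero.*

*Proof.* For $h\le n$, let $F_h$ count the visits $j\le h$ for which $X_j$ is a member occurring exactly once in $X_1,\dots,X_n$. Then $F_h\le A_h$, $F_n=A_n$ and $\mathbb EF_h=h\mu_n$. If $V_n=0$, then $F_h$ is deterministic and the claim follows. Assume $V_n>0$ and let $\varphi(x)=e^x-1-x$. We first show that
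$$\log\mathbb Ee^{\eta(F_h-h\mu_n)}\le4V_n\varphi(3|\eta|)\qquad\text{for all real }\eta.\tag{4}$$

Let $N'_x$ and $N''_x$ count outcome $x$ in the first $h$ visits and the last $n-h$ visits. These counts are negatively associated [9]. Consequently, for coordinatewise nondecreasing functions $g_x$ and real $\eta$,
$$\mathbb E\prod_x e^{\eta g_x(N'_x,N''_x)}\le\prod_x\mathbb Ee^{\eta g_x(N'_x,N''_x)}.$$

*First bound.* Write $F_h=\sum_vB_v-\sum_vB'_v$, where
$$B_v=\mathbf 1\{N'_v+N''_v\ge1\},\qquad B'_v=\mathbf 1\{N'_v\ge2\text{ or }N''_v\ge1\}.$$
Put $e_v=np_v(1-p_v)^{n-1}$. Then $\operatorname{Var}B_v\le e_v$. Since $B'_v\le B_v$ and $\Pr(B_v\ne B_v')\le e_v$, we also have $\operatorname{Var}B'_v\le2e_v$. A centered indicator has log moment generating function at most its variance times $\varphi(|\eta|)$. By Cauchy–Schwarz and negative association, the left side of (4) is at most $\frac32n\mu_n\varphi(2|\eta|)$.

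*Second bound.* Write $h-F_h=\sum_xG_x$, where $G_\bot=N'_\bot$ and $G_v=N'_v\mathbf 1\{N'_v+N''_v\ge2\}$. For $G=G_x$ with positive mean, let $G^*$ be its size-biased version, so that $\mathbb E[Gf(G)]=\mathbb EG\cdot\mathbb Ef(G^*)$.

For a member $v$, $G^*$ is distributed as $N'_v$ given that $X_1=v$ and that $X_j=v$ for some $2\le j\le n$. Conditioning on the first such $j$ shows that $G^*$ is stochastically at most $N'_v+2\le G+3$. For $\bot$, it is stochastically at most $G+1$.

Thus the derivative of $\log\mathbb Ee^{\eta G}$ is at most $e^{3\eta}\mathbb EG$ for $\eta\ge0$, and at least this for $\eta\le0$. Integration gives $\log\mathbb Ee^{\eta(G-\mathbb EG)}\le\mathbb EG\cdot\varphi(3|\eta|)$. By negative association, the left side of (4) is at most $n(1-\mu_n)\varphi(3|\eta|)$.

Since $n\min\{\mu_n,1-\mu_n\}\le2V_n$, the two bounds prove (4).

The increments of $F_h$ are exchangeable, so $F_h/h$ is a reverse martingale. For the first event, apply Markov's inequality at $h=n$. For the second, apply Doob's inequality down to $h=\lceil n/2\rceil$. Both probabilities are at most $\exp(4V_n\varphi(3\eta)-\eta u/2)$ for $\eta>0$. Choose $3\eta=\log(1+u/(48V_n))$ and use $\varphi(x)\le x(e^x-1)$. The bound becomes $\exp(-\frac u{12}\log(1+\frac u{48V_n}))$, which suffices by concavity of the logarithm. ∎

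### B.2 Properties of $\kappa$

Call a member *$(n,\gamma)$-light* if $np_v\le\gamma$, and call every other outcome, including $\bot$, *heavy*. Let $T$ and $H=1-T$ be the light and heavy masses.

**Lemma 3.** *For $n\ge2$ and $0<\gamma\le1/2$,*
$$|V_n-nTH|\le2W_n/\gamma,\qquad n^2\sum_{v:\,np_v\le1/2}p_v^2\le4W_n.$$

*Proof.* If $np\le1/2$, then $(1-p)^{n-2}\ge1/2$. This proves the second inequality. A light member contributes at most $np^2$ to $|\mu_n-T|$, and a heavy member contributes at most $p(1-p)^{n-1}$. Each of these is at most $(n/\gamma)p^2(1-p)^{n-2}$. Hence $n|\mu_n-T|\le2W_n/\gamma$. Finally, $x(1-x)$ is 1-Lipschitz on $[0,1]$. ∎

**Lemma 4.** *Let $Q\in N(P)$.*

*(a) For $n\ge2$ and $k\ge3n$, we have $\mu^Q_{k-1}-\mu^Q_k\lesssim(W_n^P+1)/n^2$.*

*(b) $\kappa(P)\lesssim\kappa(Q)\lesssim\kappa(P)$.*

*Proof.* (a) If $p\le1/2$, then $(1-p/2)^3\le1-p$, so $q^2(1-q)^{k-2}\le4p^2(1-p)^{n-2}$. At most one member has $p>1/2$, and it contributes at most $(3/4)^{3n-2}\lesssim n^{-2}$.

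(b) Take $n\ge2$ and use the $(n,1/12)$-light members of $P$. They have $3nq\le1/2$, so $\mu^Q_{3n}\ge T/4$. Heavy members have $nq>1/24$, so $1-\mu^Q_{3n}\ge cH$. By Lemma 3 and part (a),
$$V_n^P\le nTH+24W_n^P\lesssim V^Q_{3n}+W_n^P\lesssim\kappa(Q)\big(\kappa(Q)+W_n^P\big).$$
Also $V_1^P\le1$. Thus $\kappa(P)\lesssim\kappa(Q)$. The reverse bound follows because $P\in N(Q)$. ∎

*Proof of Proposition 1.* Only $k\ge2$ needs checking.

(a) Here $\mu_k=(1-1/d)^{k-1}$ and $1-\mu_k\le(k-1)/d$, so $V_k\le W_k$.

(b) Put $\ell=\min\{|s-1|^{-1},\log2d\}$ and use the $(k,1/2)$-light members. If $TH=0$, then $V_k\le4W_k$. Otherwise let $j_0>1$ be the first light member, and let $B$ be the mass of members $j_0,\dots,\min\{2j_0,d\}$. Each of them has $kp_j\ge1/32$, so $kB\lesssim W_k$ by Lemma 3.

If $2j_0\ge d$, then $T=B$. If not, then $B\ge j_0p_{j_0}/4$. Comparison with an integral gives $T\lesssim\ell j_0p_{j_0}$ for $s\ge1$, and $H\lesssim\ell j_0p_{j_0}$ for $s\le1$. In all cases $V_k\le k\min\{T,H\}+4W_k\lesssim\ell W_k$.

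For $s=1$ and $d\to\infty$, take $k=\lceil\sqrt d\log d\rceil$. Then $T,H\to1/2$ and $W_k\le\sum_j\min\{2,k^2p_j^2\}\lesssim k/\log d$. So $V_k\ge k/5$ for large $d$, which forces $\kappa\ge c\log d$.

(c) Cauchy–Schwarz gives $V_k^2\le k^2\mu_k^2\le2dW_k$. With $\kappa=(2d)^{1/3}$, either $V_k\le\kappa^2$ or $V_k\le V_k^2/\kappa^2\le\kappa W_k$. ∎

## C Regret Analysis for the Upper Bounds

### C.1 Supporting lemmas

Fix one community with $\kappa=\kappa(P)\le a$. Define
$$\nu_k=\mu_k+a/k,\qquad S_k=\sqrt{a^2+V_k},\qquad J_k=\min_{j\le k}I_j.$$
Then $I_k=\nu_k+Z_k/k$, and $\nu_k$ is convex and strictly decreasing to zero. For $1\le k\le l$, we measure the distance from $k$ to $l$ by
$$w(k,l)=l(\nu_k-\nu_l)/S_l,\qquad\rho(k,l)=1+w(k,l).$$
Convexity and Definition 1 give
$$\mu_k-\mu_l\ge(l-k)W_l/l^2,\qquad S_l^2\le2a(a+W_l).\tag{5}$$
Since $x(1-x)$ is 1-Lipschitz,
$$S_k^2\le S_l^2+k(\mu_k-\mu_l).\tag{6}$$

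**Lemma 5.** *For $1\le j\le k\le l$:*

*(a) $(l-k)(\nu_k-\nu_l)\le2a\rho(k,l)^2$;*

*(b) $l/k\le2\rho(k,l)^2$ and $lS_k/(kS_l)\le2\rho(k,l)^3$;*

*(c) $\rho(j,l)\le2\rho(j,k)\rho(k,l)^3$.*

*Proof.* Put $R=l/k$ and $w=w(k,l)$. By (5), $wS_l\ge(1-1/R)(aR+W_l)$. The left side of (a) equals $(1-1/R)wS_l$, which is at most $w^2S_l^2/(a+W_l)\le2aw^2$.

Since $(aR+W_l)^2\ge aR(a+W_l)$, we also get $w^2\ge(R-1)^2/(2R)\ge(R-2)/2$. By (6), $S_k^2\le S_l^2+wS_l\le(1+w)S_l^2$. These two bounds give (b).

Part (c) follows from (b) and the identity $w(j,l)=w(k,l)+w(j,k)\,lS_k/(kS_l)$. ∎

**Lemma 6.** *If $a\ge c_0\kappa$ for a sufficiently large absolute constant $c_0$, then for $1\le k\le l$ and $z>0$,*
$$\Pr(|Z_l|\ge zS_l)\lesssim(1+z)^{-9},\qquad\Pr(I_l\ge\nu_k)\lesssim\rho(k,l)^{-9},\qquad\Pr(J_k\le\nu_l)\lesssim\rho(k,l)^{-9}.$$

*Proof.* For $u=zS_n$, we have
$$u\log(1+u/V_n)\ge zS_n\log(1+z/S_n)\ge z\log(1+z).\tag{7}$$
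Lemma 2 now gives the first bound. The second follows with $z=w(k,l)$.

For the third, assume $k<l$. Cover $\{1,\dots,k\}$ by the blocks $[n/2,n]$ with $n=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots,1$. Let $\pi_n$ be the probability that $I_j\le\nu_l$ for some $j$ in block $n$. This event implies $A_j/j\le\mu_n-u/n$, where $u=n(\nu_n-\nu_l)$. We may assume $\pi_n>0$, and hence $V_n>0$. Put
$$R=l/n,\qquad z=u/S_n,\qquad\lambda=\log(1+u/V_n),\qquad\beta=u\lambda.$$
Lemma 2 gives $\pi_n\le e^{-c\beta}$. We claim that
$$\log R\le32\kappa\beta/a\qquad\text{whenever }R\ge2.\tag{8}$$

Suppose $R\ge2$. Then $u\ge a/2+n(\mu_n-\mu_l)$, so $\lambda\le2\beta/a$. Since $I_j\ge a/n$ in the block and $\pi_n>0$, we have $\nu_l\ge a/n$. Hence $y:=n\mu_l\ge a/2$. Let $L_j=\log\frac{\mu_j}{1-\mu_j}$ for $n\le j\le l$, and let $\Delta=L_n-L_l$.

*Upper bound on $\Delta$.* First,
$$\log\frac{1-\mu_l}{1-\mu_n}\le\log\Big(1+\frac u{n(1-\mu_n)}\Big)\le\lambda\le2\beta/a.$$
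Next, $V_n\le y+u$, so $\beta\ge u^2/(y+2u)$. Therefore
$$\log(\mu_n/\mu_l)\le u/y\le\beta(1/u+2/y)\le6\beta/a.$$
Together these give $\Delta\le8\beta/a$.

*Lower bound on $\Delta$.* For $n<j\le l$, we have $V_j\ge j\mu_l(1-\mu_n)\ge(j/n)V_ne^{-\Delta}$. Put $j_0=\lfloor n\max\{1,2\kappa^2e^\Delta/V_n\}\rfloor$. If $j_0<j\le l$, then $V_j\ge2\kappa^2$, and so $W_j\ge V_j/(2\kappa)$. For such $j$,
$$L_{j-1}-L_j\ge\log\Big(1+\frac{\mu_{j-1}-\mu_j}{\mu_j(1-\mu_j)}\Big)=\log\Big(1+\frac{W_j}{(j-1)V_j}\Big)\ge\frac1{2\kappa}\log\frac j{j-1}.$$
Summing gives $\log(l/j_0)\le2\kappa\Delta$, which is also true if $l\le j_0$. Hence
$$\log R\le3\kappa\Delta+\log(1+2\kappa^2/V_n).$$
Since $2\kappa^2\le4\kappa u$, the last term is at most $4\kappa\lambda\le8\kappa\beta/a$. This proves (8).

For $c_0$ large enough, (7) and (8) give $\pi_n\lesssim R^{-10}(1+z)^{-18}$. When $R<2$, this follows from (7) alone. By (6), $S_n^2\le S_l^2+zS_n$, so $S_n\le S_l+z\le(1+z)S_l$. Thus
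$$\rho(k,l)\le\rho(n,l)=1+RzS_n/S_l\le R(1+z)^2.$$
It follows that $\pi_n\lesssim(n/l)\rho(k,l)^{-9}$. The numbers $n/l$ sum to at most two. ∎

### C.2 Proof framework

Let $\theta$ be the smallest index at which Algorithm 1 makes any of its $K$ visits. Since $K>m$, we have $0<\theta\le1+a\le2a$ and $1\le\tau_i\le K-1$. Every visit is made at an index of at least $\theta$. At the step that attains $\theta$, all current indices are at most $\theta$. Hence
$$J_{i,\tau_i}\le\theta\le J_{i,\tau_i-1}.\tag{9}$$
For each community define
$$U=\sum_{k>\tau}(\mu_k-\theta)^+,\qquad O=\sum_{k\le\tau}(\theta-\mu_k)^+,\qquad\Gamma=\sum_{k\le\tau}(\mu_k-M_k).$$
These measure under-exploration, over-exploration and the fluctuation of the unseen mass. The bound in (2) holds for every price, including our random one. With (1) and Theorem 1, it gives
$$\mathrm{Reg}\le m+\sum_i\mathbb E[U_i+O_i+\Gamma_i].\tag{10}$$

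### C.3 Proof of Theorem 2(a)

Fix one community and condition on the tables of all the others. By (10), it suffices to show that $\mathbb E[U+O+\Gamma]\lesssim a$ under this conditioning.

**The price curve.** Run Algorithm 1 on the other communities alone. Let $g_s$ be the minimum, over $s'=0,\dots,s$, of their largest index after $s'$ visits. They are visited in the same order in the joint run, where they receive $K-\tau$ visits. The reasoning behind (9) gives $g_{K-\tau}\le\theta\le g_{K-\tau-1}$. The sequence $b_k=g_{K-k}$, for $1\le k\le K$, is deterministic and nondecreasing, and
$$b_\tau\le\theta\le b_{\tau+1}.$$
The set $\{k:b_k\le\nu_k\}$ is an initial segment $\{1,\dots,n\}$, possibly with $n=0$. The number $n$ is deterministic, and $n<K$ because $b_K=\infty$.

**Localization.** Let $\Lambda$ be the supremum of $1$ and the following quantities:

- $|Z_j|/S_j$, for $j\ge1$ with $|j-n|\le1$;
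- $\rho(k,n)$, for $1\le k\le n$ with $J_k\le\nu_n$;
- $\rho(n,l)$, for $l\ge n\ge1$ with $J_n\le\nu_l$;
- $\rho(n+1,l)$, for $l\ge n+1$ with $J_l\ge\nu_{n+1}$.

Fix $y\ge1$. In each of the last three families, consider the position nearest to $n$ at which $\rho>y$. If the stated event holds at a farther position, then it holds at this one. Lemma 6 therefore gives $\Pr(\Lambda>y)\lesssim y^{-9}$, and so $\mathbb E\Lambda^8\lesssim1$.

If $\tau<n$, then $J_\tau\le\theta\le b_n\le\nu_n$. If $\tau\ge n+2$, then $J_{\tau-1}\ge\theta\ge b_{n+1}>\nu_{n+1}$. Consequently,
$$\rho(\tau,n)\le\Lambda\ \text{ if }\tau\le n,\qquad\rho(n+1,\tau-1)\le\Lambda\ \text{ if }\tau\ge n+2.\tag{11}$$

**Under-exploration.** Suppose $U>0$. Then $\nu_\tau>\theta\ge b_\tau$, so $\tau\le n$. Let $l>\tau$ be the last position with $\nu_l\ge\theta$. We have $l\ge n$, because either $\tau=n$ or $\theta\le\nu_n$. Also $J_n\le J_\tau\le\theta\le\nu_l$, so $\rho(n,l)\le\Lambda$. By convexity, Lemma 5 and (11),
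$$U\le(l-\tau)(\nu_{\tau+1}-\nu_{l+1})\le(l-\tau)(\nu_\tau-\nu_l)\le2a\rho(\tau,l)^2\le8a\Lambda^8.$$

**Over-exploration.** The term $k=\tau$ of $O$ is at most $2a$. Suppose $t=\tau-1\ge1$, and put $x=t(\theta-\nu_t)^+$. By (5), for $k\le t$,
$$(\theta-\mu_k)^+\le\frac at+\Big(\frac xt-\frac{(t-k)W_t}{t^2}\Big)^+.$$
The last terms sum to at most $\min\{x,\ x/t+x^2/W_t\}$, where the second entry is omitted if $W_t=0$. We have $x/t\le2a$. Considering the cases $W_t\ge a$ and $W_t<a$ gives $\min\{x,x^2/W_t\}\le a+2x^2/(a+W_t)$. Using (5) again,
$$O\le6a+4a(x/S_t)^2.$$

If $x>0$, then $b_{t+2}\ge\theta>\nu_{t+2}$, so $t\ge n-1$. For $t\in\{n-1,n\}$, the inequality $\theta\le I_t$ gives $x\le|Z_t|\le\Lambda S_t$. For $t\ge n+1$, we have $\theta\le I_{n+1}$. Then Lemma 5(b) and (11) give
$$\frac x{S_t}\le w(n+1,t)+\frac{tS_{n+1}}{(n+1)S_t}\cdot\frac{|Z_{n+1}|}{S_{n+1}}\le3\Lambda^4.$$
In all cases $O\lesssim a\Lambda^8$.

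**Fluctuation.** Since $n$ is deterministic, $\mathbb E\sum_{k\le n}(\mu_k-M_k)=0$. Hence
$$\mathbb E\Gamma\le\mathbb E\sum_{\min(\tau,n)<k\le\max(\tau,n)}|M_k-\mu_k|.$$
For $y\ge1$, let $k_y$ be the first $k\le n$ with $\rho(k,n)\le y$, with $k_y=1$ if $n=0$. Let $l_y$ be the last $l\ge n+1$ with $\rho(n+1,l)\le y$. It is finite by Lemma 5(b).

By (11), on $\{\Lambda\le y\}$ the sum runs inside the deterministic interval $[k_y,l_y+1]$. Apply (3), Cauchy–Schwarz and Lemma 5(a) on $[k_y,n)$ and on $[n+1,l_y)$. This gives
$$\sum_{k=k_y}^{l_y+1}\sqrt{\operatorname{Var}M_k}\le3+2y\sqrt{2a}.$$
Now split according to the events $\{y/2<\Lambda\le y\}$ for $y=1,2,4,\dots$. Another use of Cauchy–Schwarz gives $\mathbb E\Gamma\lesssim\sum_y\sqrt a\,y\cdot y^{-9/2}\lesssim\sqrt a$.

Adding the three bounds completes the proof. ∎

### C.4 Proof of Theorem 2(b)

Let $(k^*_i)$ be an optimal fixed allocation. Compare it directly with $(\tau_i)$, using $\sum_ik_i^*=\sum_i\tau_i=K$. This shows that (10) holds with $U_i$ restricted to $k\le k_i^*$. By (9), each remaining term of $U$ is at most $(\mu_k-J_k)^+$.

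The events of Lemma 2 are impossible for $u>n$, and $V_n\le n$. So that lemma bounds their probabilities by $e^{-cu^2/n}$. Use the blocks from the proof of Lemma 6 with $u=nx+a$:
$$\mathbb E(\mu_k-J_k)^+\le\sum_{\text{blocks }n}\int_0^\infty e^{-c(nx^2+a^2/n)}\,dx\lesssim\sum_{\text{blocks }n}\frac{e^{-ca^2/n}}{\sqrt n}\lesssim\frac1a.$$
Thus under-exploration costs $\lesssim K/a$ in total.

The terms of $O$ are nondecreasing in $k$, and $\theta\le I_k$ for $k\le t=\tau-1$. Hence
$$O\le2a+2\sum_{t/2<k\le t}\frac{a+Z_k^+}k\lesssim a+\frac\tau a+\sum_{k\ge1}\Big(\frac{Z_k}k-\frac1a\Big)^+.$$
The last sum has expectation $\lesssim\sum_kk^{-1/2}e^{-ck/a^2}\lesssim a$.

Finally, $x\le1/a+ax^2/4$ for all real $x$. By (3), $\mathbb E\Gamma\le\mathbb E\tau/a+a/4$. Summing over the communities proves the claim. ∎

## D Regret Analysis for the Lower Bounds

### D.1 Proof of Theorem 3

The upper bound follows from Theorem 2(a) and Lemma 4(b). For the lower bound, it suffices to prove $\mathrm{Reg}^*_m(N(P))\ge cm\kappa$ whenever $\kappa=\kappa(P)$ exceeds a large absolute constant.

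**Choosing a scale.** By minimality of $\kappa$, some $n\ge2$ satisfies $V_n>\frac\kappa2(\frac\kappa2+W_n)$. Use the $(n,1/32)$-light members and put $D=nTH$. By Lemma 3,
$$D\ge V_n-64W_n\ge V_n/2\ge\kappa(\kappa+W_n)/8.\tag{12}$$

**A nearby law.** Put $\varepsilon=1/(8\sqrt D)$ and $\delta=\varepsilon TH=\sqrt D/(8n)$. Obtain $Q\in N(P)$ by multiplying light probabilities by $1+\varepsilon H$ and heavy probabilities by $1-\varepsilon T$. This moves mass $\delta$ to the light members.

We have $\chi^2(Q\|P)=\varepsilon^2TH=1/(64n)$ and $\chi^2(P\|Q)\le2/(64n)$. Put $n_0=4n$. Relative entropy is at most $\chi^2$, so Pinsker's inequality gives
$$\mathrm{TV}\big(P^{\otimes n_0}\otimes Q^{\otimes n_0},\ Q^{\otimes n_0}\otimes P^{\otimes n_0}\big)\le\sqrt{3/32}<1/2.\tag{13}$$

Let $f(x)=x(1-x)^{n_0-1}$, so that $f'(x)=(1-x)^{n_0-2}(1-n_0x)$. For a light member, $f'\ge1/2$ between $p$ and $q$. The light members therefore raise $\mu_{n_0}$ by at least $\delta/2$.

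A heavy member lowers $\mu_{n_0}$ by at most $\varepsilon p$. It does not lower it at all unless $q<1/n_0$, which implies $np<1/2$. By Lemma 3, the members with $1/32<np<1/2$ have total mass at most $128W_n/n$. They lower $\mu_{n_0}$ by at most $128\delta W_n/D$, which is at most $\delta/4$ by (12). Hence
$$\mu^Q_{n_0}-\mu^P_{n_0}\ge\delta/4.$$
Let $\theta>0$ be the midpoint of $\mu^P_{n_0}$ and $\mu^Q_{n_0}$.

By Lemma 4(a) and (12), both laws satisfy
$$\mu_{k-1}-\mu_k\lesssim(W_n+1)/n^2\lesssim\delta^2/\kappa\qquad\text{for }k\ge3n.\tag{14}$$
Take $h=\lfloor c_1\kappa/\delta\rfloor$ for a small absolute constant $c_1>0$. By (12), $h\le n$. For large $\kappa$, $h\delta\ge c_1\kappa/2$. By (14) and (3), every $k$ with $|k-n_0|\le h$ satisfies
$$\mu_k^Q\ge\theta+\frac\delta{16},\qquad\mu_k^P\le\theta-\frac\delta{16},\qquad\mathbb E|M_k-\mu_k|\lesssim\frac\delta{\sqrt\kappa}\ \text{ under both laws}.\tag{15}$$

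**The instances.** Form $\lfloor m/2\rfloor$ pairs of communities. Each pair receives the laws $P$ and $Q$ in an independent, uniformly random order. A leftover community receives $Q$. Let $K$ be the number of $(i,k)$ with $\mu_{i,k}>\theta$. This number is finite, exceeds $m$, and does not depend on the orders.

The minimum in (2) is attained at $\theta$. Since $\mathrm{OPT}\ge\mathrm{NA}$, Lemma 1 and (1) show that every policy has
$$\mathrm{Reg}\ge-m+\sum_i\mathbb E\Big[\sum_{k>\tau_i}(M_{i,k}-\theta)^++\sum_{k\le\tau_i}(\theta-M_{i,k})^+\Big].\tag{16}$$

**The loss of a pair.** Say that a pair has a *mistake* if its $P$-community reaches $n_0$ visits or its $Q$-community does not. Let $E$ be the event that its first community reaches $n_0$ visits while the second has fewer. Under the order $(P,Q)$, the event $E$ implies a mistake. Under the order $(Q,P)$, its complement does.

The event $E$ depends on the two tables only through their first $n_0$ entries. The other tables and the policy's coins are independent of this pair. By (13), a mistake has probability at least $1/4$.

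On a mistake, the pair's terms in (16) sum to at least $h\delta/16-\sum|M_{i,k}-\mu_{i,k}|$, where the sum runs over both communities and $|k-n_0|\le h$. By (15), the pair's expected contribution is at least
$$h\delta/64-O(h\delta/\sqrt\kappa)\ge c\kappa.$$
The regret averaged over the orders is therefore at least $c\kappa\lfloor m/2\rfloor-m$. For large $\kappa$, this is at least a constant times $m\kappa$. ∎

### D.2 Proof of Corollary 1

The upper bound follows from Theorem 2(a) and Proposition 1(a).

For the lower bound, take $K=2m$. Choose $i^*$ uniformly from $[m]$, and make that community uniform on $\{i^*\}\times[d]$. Every other community $i$ has a single member, chosen uniformly from $\{i\}\times[d]$. As $d\to\infty$, $\mathrm{OPT}\to K$. Every repeat visit to a single-member community is wasted.

Consider the run in which every community keeps returning the first entry of its table. This run is independent of $i^*$ and makes at least $m$ repeat visits. Let $j_1,\dots,j_m$ be the communities of the first $m$ of them. The real run agrees with it until the first repeat visit to $i^*$. The expected number of wasted visits is thus at least
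$$\sum_{t=1}^m\Pr(i^*\notin\{j_1,\dots,j_t\})\ge\sum_{t=1}^m\Big(1-\frac tm\Big)=\frac{m-1}2.\qquad∎$$

### D.3 Proof of Theorem 4

By (1) and Section 3.2, regret is the expectation of a nonnegative quantity: the sum of the $K$ largest $M_{i,k}$ minus the sum of those that the policy collects.

Let community 2 be uniform on $2K$ members. Then $M_{2,k}\ge1/2$ for $k\le K$. Also, $M_{2,\lceil K/2\rceil}\le0.85$ with probability $1-o(1)$, since its mean tends to $e^{-1/4}$ and its variance tends to zero.

First let community 1 consist of one member $v$. The regret is at least $\mathbb E(\tau_1-1)^+/2$, so $\mathbb E\tau_1\le2r+1$. Hence $\Pr(\tau_1\le t)\ge1/2$.

Now give community 1 the Zipf law of exponent $s$ on $bK$ members, with $v$ as its most likely member. For a sufficiently large integer $b=b(s)$ and large $K$, the $K$ most likely members have total mass at most $0.05$. Then $M_{1,k}\ge0.95$ for all $k\le K$, and $p_v=\Omega_s(K^{-(1-s)})$.

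The first $t$ entries of table 1 all equal $v$ with probability $p_v^t$, independently of table 2 and the coins. On this event, the two runs coincide whenever the first has $\tau_1\le t$. So with probability at least $(1/2-o(1))p_v^t$, both $\tau_1\le t$ and $M_{2,\lceil K/2\rceil}\le0.85$ hold. In that case, moving $\lfloor K/2\rfloor-t$ visits from community 2 to community 1 gains at least $0.1$ per visit. The regret is therefore $\Omega_{r,s}(K^{1-t(1-s)})$. ∎
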